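# Riemannian Diffusion Adaptation without Upper Curvature or Injectivity Radius Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of intrinsic decentralized optimization places the agents in a region with curvature bounded above and unique geodesics. It therefore degenerates on basic parameter spaces, such as low-rank matrices and models with interchangeable components. We replace both requirements by a weaker condition, which we call positive *width*.

For symmetric combination weights, a lower curvature bound and positive width make the combination step of Riemannian diffusion adaptation contract near agreement. It contracts from every configuration if the curvature is nonnegative and the width bound holds at all scales. Suppose also that the data are independent and the losses have bounded derivatives. Then the unmodified algorithm, with a small constant step size $\mu$, attains the non-convex stationarity bound of the centralized method, including the $K$-fold variance reduction, up to $O(\mu^{3/2})$. The constants involve no upper curvature bound, injectivity radius or dimension.

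Among closed manifolds of fixed dimension, with bounded diameter and curvature bounded below, uniform contraction holds if and only if the volume is bounded below. The width is at least $1/\sqrt2$ for Bures–Wasserstein matrices of any size and rank, and at least $1/(2M)$ for $M$ unlabeled components in a Hadamard manifold.

## 1. Introduction

Consider $K$ agents that observe streaming data and cooperate to solve

$$\min_{w\in\mathcal M} J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w),\qquad J_k(w)=\mathbb E\,Q(w;\boldsymbol x_k), \tag{1}$$

on a Riemannian manifold $\mathcal M$. In the Riemannian diffusion adaptation strategy of Wang et al. (2025a), each agent takes a stochastic gradient step and then moves along a weighted average of the logarithms of its neighbors' estimates. The strategy is meant for general manifolds, and its benchmark is the centralized method that sees all the data.

The guarantees for the two methods rest on very different hypotheses. Centralized stochastic gradient descent needs no curvature bound to find stationary points. Analyses of diffusion need an upper curvature bound and a lower bound on the injectivity radius, because they rely on convexity of the squared distance.

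This restriction matters as soon as a symmetry is removed from a model. Wang et al. pass to a quotient to make principal component analysis (PCA) identifiable, and they note that their mixture model is not identifiable. Passing to the quotient for a mixture, a neural network or a matrix factorization produces a singular space. Arbitrarily close points can then be joined by several shortest paths. On such spaces the intrinsic combination step is the familiar procedure of aligning models before averaging them. The alignment depends on the noise, so it is not evident that averaging still cancels the noise.

Our contributions are as follows.

1. **Agreement.** We introduce the width of a space (Definition 3.1). Under a lower curvature bound, positive width gives an explicit contraction rate near agreement on every connected network with symmetric weights (Theorem 5.7). The result is global when the curvature is nonnegative and the width bound holds at all scales.

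2. **Centralized performance.** Under the same conditions, for independent data and losses with bounded derivatives, the unmodified algorithm with a small step size satisfies the centralized bound $2\Delta/(\mu T)+L\mu\sigma^2/K$ up to higher-order terms (Theorem 5.13). The costs need not be convex, and the iterates are not assumed to stay in a bounded set.

3. **The exact geometric requirement.** For closed manifolds of fixed dimension, with bounded diameter and curvature bounded below, uniform contraction is equivalent to a lower volume bound (Theorem 5.9). Without a width bound, diffusion can stall far from stationarity however small the step size (Proposition 7.1).

4. **Singular parameter spaces.** For Bures–Wasserstein matrices, agreement is global at a rate independent of size, rank and conditioning. For $M$ unlabeled Euclidean components, it is global at a rate of order $M^{-2}$, and this order cannot be improved (Sections 6 and 7).

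## 2. Related work

**Diffusion in Euclidean spaces:** That diffusion matches centralized performance to first order in the step size is a central result of the Euclidean theory (Sayed, 2014; Chen & Sayed, 2015). Its non-convex counterpart is the linear speedup of Lian et al. (2017). These proofs follow the network centroid, which linear averaging preserves.

**Intrinsic methods on manifolds:** Tron et al. (2012) proved local convergence of the consensus step under bounded curvature, and global convergence on Hadamard manifolds.

Wang et al. (2025a) study the evolution of the consensus penalty, as we do. Their contraction factor requires a positive lower bound on the Hessian of the penalty. No such bound holds near agreement, since the penalty vanishes along the whole consensus set, so we do not use their theorems.

Chen & Sun (2024) and Sahinoglu & Shahrampour (2025) prove contraction of the Fréchet variance. Wang et al. (2025b) treat non-convex costs, with a residual that does not vanish with $\mu$. Nguyen & Uribe (2026) obtain an $O(\log T/\sqrt T)$ gap for convex costs. Cai et al. (2026) obtain curvature-independent regret on Hadamard manifolds. All of these works bound the curvature from above. For further recent intrinsic methods, see arXiv:2612.38385 and arXiv:2612.47449.

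**Averaging modulo symmetry:** Alignment before averaging is used for eigenspaces (Charisopoulos et al., 2021) and neural networks (H. Wang et al., 2020; Singh & Jaggi, 2020). Bishop & Doucet (2021) study Wasserstein consensus on the line. Altschuler et al. (2021) give dimension-free rates for centralized Bures–Wasserstein barycenters under spectral bounds. Twisted configurations are a known obstruction to consensus (Sarlette & Sepulchre, 2009), and Proposition 7.1 places one on a cone.

**Comparison geometry:** Our use of distant reference points comes from Cheeger's (1970) lower bound on the length of closed geodesics and its extension by Grove & Petersen (1988). Theorem 5.7 is a quantitative version of that idea for weighted networks. The converse uses their critical point method and a volume bound of Gromov (1983) and Greene & Petersen (1992). Treating functions with small Hessian as approximate linear coordinates is in the spirit of Cheeger & Colding (1996). Correcting a Lyapunov function by a small term is standard in stochastic approximation (Kushner & Yin, 2003).

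## 3. Background

Let $\mathcal M$ be a complete connected Riemannian manifold without boundary, with distance $d_{\mathcal M}$. Let $\mathcal H$ be a compact group of isometries of $\mathcal M$. The trivial group gives the setting of Wang et al. (2025a). A general group lets us compute on the possibly singular quotient $\mathcal M/\mathcal H$ through representatives. Set

$$d(x,y)\triangleq\min_{h\in\mathcal H}d_{\mathcal M}(x,hy).$$

A *segment* from $x$ to $y$ is a geodesic $\gamma:[0,1]\to\mathcal M$ of length $d(x,y)$ from $x$ to some $hy$. Its *end vectors* are $e=\dot\gamma(0)\in T_x\mathcal M$ and $e'=-dh^{-1}\dot\gamma(1)\in T_y\mathcal M$. They play the roles of $\exp_x^{-1}(y)$ and $\exp_y^{-1}(x)$.

A vector is *horizontal* if it is orthogonal to the $\mathcal H$-orbit of its base point. End vectors and gradients of invariant functions are horizontal.

**Definition 3.1 (Width).** The space has *width at least $\omega\in(0,1]$ at scale $r$* if, for every $x$ and every nonzero horizontal $v\in T_x\mathcal M$, there is a unit vector $\xi\in T_x\mathcal M$ with

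$$d\big(x,\exp_x(r\xi)\big)=r\qquad\text{and}\qquad|\langle\xi,v\rangle|\ge\omega\|v\|.$$

The property passes to smaller scales. We write $r=\infty$ if it holds at every scale.

For trivial $\mathcal H$, an injectivity radius of at least $r$ means that every direction is minimizing up to length $r$, which gives $\omega=1$. Positive width asks only that the minimizing directions do not all lie close to one hyperplane.

## 4. The algorithm

Let $C=[c_{k\ell}]$ be the combination matrix. A *link* is an unordered pair $k\ne\ell$ with $c_{k\ell}>0$. Given a configuration $\boldsymbol w\in\mathcal M^K$, choose one segment for each link, with end vectors $e_{k\ell}$ at $w_k$ and $e_{\ell k}$ at $w_\ell$, and put $e_{kk}=0$. Ties may be broken by any measurable rule, provided that both ends of a link use the same segment. Define the penalty and the forces

$$P(\boldsymbol w)\triangleq\frac12\sum_{k,\ell}c_{k\ell}\,d^2(w_k,w_\ell),\qquad f_k(\boldsymbol w)\triangleq\sum_\ell c_{k\ell}\,e_{k\ell}.$$

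From a deterministic $\boldsymbol w_0$, Riemannian diffusion adaptation iterates

$$\phi_{k,t}=\exp_{w_{k,t-1}}\!\big(-\mu\nabla Q_{k,t}(w_{k,t-1})\big), \tag{2}$$

$$w_{k,t}=\exp_{\phi_{k,t}}\!\big(\alpha f_k(\boldsymbol\phi_t)\big), \tag{3}$$

where $Q_{k,t}=Q(\cdot\,;\boldsymbol x_{k,t})$. For trivial $\mathcal H$ and unique geodesics, this is Algorithm 1 of Wang et al. (2025a). For stacked vectors we write $\|\boldsymbol f\|^2=\sum_k\|f_k\|^2$.

## 5. Theoretical analysis

### 5.1. Assumptions and auxiliary results

**Assumption 5.1 (Geometry).** The sectional curvature of $\mathcal M$ is at least $-\kappa$, where $\kappa\ge0$. The width is at least $\omega$ at a scale $r$ with $\kappa r^2\le1$. If $\kappa=0$, we allow $r=\infty$.

**Assumption 5.2 (Network).** We have $K\ge2$, the matrix $C$ is symmetric and stochastic, its graph is connected, and $0<\alpha\le1/3$.

**Assumption 5.3 (Losses and data).**

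(a) Every $Q(\cdot\,;x)$ is $\mathcal H$-invariant and $C^2$, with $\|\nabla Q\|\le G$ and $\|\nabla^2Q\|\le L$.

(b) $J$ is $C^3$, with $\|\nabla^3J\|\le L_3$ and $J^*\triangleq\inf J>-\infty$.

(c) The samples $\boldsymbol x_{k,t}$ are independent copies of $\boldsymbol x_k$, also independent across agents, and $\mathbb E\|\nabla Q_{k,t}(w)-\nabla J_k(w)\|^2\le\sigma^2$ for all $w$.

The agents may have different data distributions. We use the constants

$$R\triangleq\sum_{\text{links}}\frac1{c_{k\ell}},\qquad \tau\triangleq\frac{\omega^2}{16KR},\qquad p_*\triangleq\frac{\omega^2r^2}{256R}.$$

Curvature enters the analysis of the algorithm only through the following form of the second variation inequality.

**Lemma 5.4.** *Let the curvature be at least $-\kappa$. Take a segment from $x$ to $y$ that ends at $hy$ and has end vectors $e,e'$. For $u\in T_x\mathcal M$ and $u'\in T_y\mathcal M$, put $x_s=\exp_x(su)$, $y_s=h\exp_y(su')$ and $\rho=d(x,y)+\|u\|+\|u'\|$. Then*

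$$d^2(x_1,y_1)\le d^2(x,y)-2\langle e,u\rangle-2\langle e',u'\rangle+\sup_{0\le s\le1}\|\dot x_s-\Gamma_s\dot y_s\|^2+\frac{\kappa\rho^2}2\big(\|u\|^2+\|u'\|^2\big), \tag{4}$$

*where $\Gamma_s$ is parallel transport along a shortest geodesic of $\mathcal M$ from $y_s$ to $x_s$.*

*Proof.* Appendix A.1. □

If $\kappa\rho^2\le2$, the last two terms of (4) total at most $3(\|u\|^2+\|u'\|^2)$. When this holds on every link, summation gives

$$P(\exp_{\boldsymbol w}\boldsymbol u)\le P(\boldsymbol w)-2\langle\boldsymbol f,\boldsymbol u\rangle+3\|\boldsymbol u\|^2. \tag{5}$$

Next, let $d(x,z)>0$, and let $-n$ be the unit initial direction of a segment from $x$ to $z$. Take $u'=0$ in (4) and use $\sqrt{a^2+b}\le a+b/(2a)$. If $\kappa(d(x,z)+\|u\|)^2\le2$, then

$$d(\exp_xu,z)\le d(x,z)+\langle n,u\rangle+\frac{3\|u\|^2}{2\,d(x,z)}. \tag{6}$$

Finally, the triangle and Minkowski inequalities give

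$$\big|\sqrt{P(\boldsymbol w)}-\sqrt{P(\boldsymbol w')}\big|\le\Big(2\sum_kd^2(w_k,w_k')\Big)^{1/2}. \tag{7}$$

### 5.2. Preliminary lemmas

Inequality (6) is one-sided. The next lemma turns it into two-sided information when the forces nearly balance.

**Lemma 5.5.** *Under Assumption 5.2, let $y_k\in\mathbb R$ and $\varepsilon_{k\ell}\ge0$. Let $n_k,v_{k\ell}\in T_{w_k}\mathcal M$ with $\|n_k\|\le1$. Suppose that*

$$y_\ell\le y_k+\langle n_k,v_{k\ell}\rangle+\varepsilon_{k\ell}\qquad\text{whenever }c_{k\ell}>0. \tag{8}$$

*Then, for all $a,b$,*

$$c_{ab}\,|\langle n_a,v_{ab}\rangle|\le2S,\qquad S\triangleq\sum_k\Big\|\sum_\ell c_{k\ell}v_{k\ell}\Big\|+\sum_{k,\ell}c_{k\ell}\varepsilon_{k\ell}.$$

*Proof.* Appendix A.2. □

A lower volume bound implies a width bound. Let $\mathsf v(s)$ be the volume of a ball of radius $s$ in the simply connected $n$-dimensional space of constant curvature $-\kappa$.

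**Lemma 5.6.** *Let $\mathcal H$ be trivial, and let $\mathcal M$ have dimension $n$ and curvature at least $-\kappa$.*

*(a) If $\mathcal M$ has diameter at most $D$ and volume at least $v_0>0$, then its width is at least $v_0/(2\sqrt n\,\mathsf v(D))$ at every scale $r$ with $\mathsf v(r)\le v_0/2$.*

*(b) If $\kappa=0$ and $\operatorname{vol}B(x,s)/\mathsf v(s)\to\theta>0$ as $s\to\infty$, then its width is at least $\theta/\sqrt n$ at all scales.*

*Proof.* Appendix A.3. □

### 5.3. Network agreement

Write $\boldsymbol w^+=\exp_{\boldsymbol w}(\alpha\boldsymbol f(\boldsymbol w))$ for the result of one combination step.

**Theorem 5.7.** *Under Assumptions 5.1 and 5.2, every configuration with $P(\boldsymbol w)\le p_*$ satisfies*

$$\|\boldsymbol f(\boldsymbol w)\|^2\ge\tau P(\boldsymbol w)\qquad\text{and}\qquad P(\boldsymbol w^+)\le(1-\alpha\tau)P(\boldsymbol w).$$

*If $\kappa=0$ and $r=\infty$, these inequalities hold for every configuration.*

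*Proof.* Appendix B.1. □

**Corollary 5.8.** *Under Assumptions 5.1 and 5.2, suppose that the gradient estimates in (2) have norm at most $G$. Put $b=2\sqrt{2K}\,\mu G/(\alpha\tau)$. If $\sqrt{P(\boldsymbol w_0)}+b\le\sqrt{p_*}$, then on every sample path and for all $t\ge1$,*

$$\sqrt{P(\boldsymbol w_t)}\le\sqrt{P(\boldsymbol\phi_t)}\le(1-\alpha\tau/2)^{t-1}\sqrt{P(\boldsymbol w_0)}+b. \tag{9}$$

*Proof.* By (7), step (2) increases $\sqrt P$ by at most $\alpha\tau b/2$. By Theorem 5.7, step (3) multiplies $\sqrt P$ by at most $1-\alpha\tau/2$ as long as $P\le p_*$. Induct on $t$. □

The next theorem identifies what must replace the upper curvature and injectivity radius bounds if the lower curvature bound and the diameter bound are kept.

**Theorem 5.9.** *Let $\mathfrak F$ be a family of closed connected $n$-manifolds with curvature at least $-\kappa$ and diameter at most $D$, and let $\mathcal H$ be trivial. The following are equivalent.*

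*(i) $\inf_{\mathcal M\in\mathfrak F}\operatorname{vol}\mathcal M>0$.*

*(ii) For every symmetric stochastic $C$ with a connected graph, there are $\alpha\in(0,1]$, $q<1$ and $p>0$ such that, on every $\mathcal M\in\mathfrak F$, $P(\boldsymbol w)\le p$ implies $P(\boldsymbol w^+)\le qP(\boldsymbol w)$.*

*Proof.* Appendix B.2. □

### 5.4. Non-asymptotic convergence

Agreement alone does not give a linear speedup. Each half-step changes the average risk by second-order terms of size $L\mu^2\sigma^2$, and these must cancel to leave $L\mu^2\sigma^2/K$. In Euclidean space the centroid exhibits the cancellation. Here we have neither a well-behaved centroid nor a common chart. We instead run the linear diffusion recursion on the *loss functions*, and show that the gradients of the resulting functions predict the end vectors.

From now on, $\mu$ is small. Constants in $O(\cdot)$ depend only on

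$$C,\ \alpha,\ G,\ L,\ L_3,\ \kappa,\ r,\ \omega, \tag{10}$$

and, in the lemmas, on the constants in their hypotheses.

A configuration is *tight* if its pairwise distances are $O(\mu)$. A *small potential* is an invariant $C^2$ function whose gradient and Hessian are uniformly $O(\mu)$. The Laplacian $\mathcal L=I-C$ acts on $K$-tuples of functions.

For a tuple $\boldsymbol\chi$ of small potentials, define the residuals and their energy by

$$\tilde e_{k\ell}=e_{k\ell}-\nabla(\chi_\ell-\chi_k)(w_k),\qquad \tilde f_k=\sum_\ell c_{k\ell}\tilde e_{k\ell}=f_k+\nabla(\mathcal L\boldsymbol\chi)_k(w_k),$$

$$\mathcal E(\boldsymbol w,\boldsymbol\chi)=\frac12\sum_{k,\ell}c_{k\ell}\|\tilde e_{k\ell}\|^2.$$

**Lemma 5.10.** *Under Assumptions 5.1 and 5.2, let $\boldsymbol w$ be tight, let $\boldsymbol\chi,\boldsymbol a$ be tuples of small potentials, and let $v_k\in T_{w_k}\mathcal M$ be $O(\mu)$. Put $w_k'=\exp_{w_k}(\nabla a_k+v_k)$. Then, for any choices of segments,*

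$$\mathcal E(\boldsymbol w',\boldsymbol\chi+\boldsymbol a)\le\mathcal E(\boldsymbol w,\boldsymbol\chi)-2\langle\tilde{\boldsymbol f},\boldsymbol v\rangle+2\|\boldsymbol v\|^2+O(\mu^3).$$

*Proof.* Appendix A.4. □

Thus motion along the gradients of small potentials creates only $O(\mu^3)$ residual energy. The next lemma shows that the residual forces control this energy.

**Lemma 5.11.** *Under Assumptions 5.1 and 5.2, for tight $\boldsymbol w$ and small potentials $\boldsymbol\chi$,*

$$\tau\,\mathcal E(\boldsymbol w,\boldsymbol\chi)\le\|\tilde{\boldsymbol f}\|^2+O(\mu^3).$$

*Proof.* Appendix A.5. □

Let $t_1=0$ if $P(\boldsymbol w_0)=0$. Otherwise, let $t_1$ be the first $t\ge1$ at which the decaying term in (9) is at most $\mu$. With $\bar Q_t=\frac1K\sum_kQ_{k,t}$, set $\boldsymbol\psi_{t_1}=0$ and, for $t>t_1$,

$$\chi_{k,t}=\psi_{k,t-1}-\mu(Q_{k,t}-\bar Q_t),\qquad \boldsymbol\psi_t=(I-\alpha\mathcal L)\boldsymbol\chi_t. \tag{11}$$

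**Theorem 5.12.** *Under Assumptions 5.1, 5.2 and 5.3(a), let $P(\boldsymbol w_0)\le p_*/4$, and let $\mu$ be below a threshold that depends only on (10). There is a deterministic time*

$$t_o=O\Big(\log\frac{2+P(\boldsymbol w_0)}\mu\Big),$$

*equal to zero if $P(\boldsymbol w_0)=0$, such that the following holds on every sample path. For all $t\ge t_o$, the residuals of $(\boldsymbol w_t,\boldsymbol\psi_t)$ and of $(\boldsymbol\phi_{t+1},\boldsymbol\chi_{t+1})$ are $O(\mu^{3/2})$ on every link.*

*Proof.* Appendix B.3. □

We can now state the main result.

**Theorem 5.13.** *Under Assumptions 5.1–5.3, there are $\mu_0,A>0$, depending only on (10), with the following property. Let $\mu\le\mu_0$ and $P(\boldsymbol w_0)\le p_*/4$. The latter condition is void if $\kappa=0$ and $r=\infty$. Put $\Delta=\frac1K\sum_k\mathbb EJ(w_{k,t_o})-J^*$. Then, for every $T\ge1$,*

$$\frac1{KT}\sum_{t=t_o}^{t_o+T-1}\sum_{k=1}^K\mathbb E\|\nabla J(w_{k,t})\|^2\le\frac{2(\Delta+A\mu^2)}{\mu T}+\frac{L\mu\sigma^2}K+A\mu^{3/2}. \tag{12}$$

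*If, in addition, the iterates lie almost surely in a set on which $\|\nabla J\|^2\ge2\nu(J-J^*)$, where $0<\nu\le L$, then*

$$\limsup_{t\to\infty}\frac1K\sum_k\mathbb EJ(w_{k,t})-J^*\le\frac{L\mu\sigma^2}{2\nu K}+\frac{A\mu^{3/2}}\nu. \tag{13}$$

*Proof.* Appendix B.4. □

The standard bound for centralized Riemannian stochastic gradient descent with $K$ samples per step is $2\Delta/(\mu T)+L\mu\sigma^2/K$. For a common initial point, $\Delta$ in (12) is the initial optimality gap, so geometry and topology affect only the step-size threshold and the higher-order terms. If $\sigma,\Delta>0$ and $T$ is large, the choice $\mu=\sqrt{2\Delta K/(L\sigma^2T)}$ turns the right side of (12) into

$$\sqrt{\frac{8L\Delta\sigma^2}{KT}}+O(T^{-3/4}),$$

where the last constant also depends on $\sigma$ and $\Delta$.

For other initial configurations, (9) and $\|f_k\|^2\le P$ show that each agent travels $O(\sqrt{P(\boldsymbol w_0)}+\mu t_o)$ before time $t_o$. Hence $\Delta$ exceeds the initial gap by at most a quantity of that order.

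## 6. Examples and applications

The Grassmann manifold has nonnegative curvature and injectivity radius $\pi/2$. Theorem 5.13 therefore applies to distributed PCA with bounded data, from any common initial point. The next two examples are singular spaces.

### 6.1. Low-rank and covariance matrices

Let $\mathcal M=\mathbb R^{n\times p}$, with $\mathcal H=O(p)$ acting on the right. Through $X\mapsto XX^\top$, the quotient is the set of positive semidefinite matrices of rank at most $p$, with the Bures–Wasserstein distance. For $p\ge2$, its regular part has unbounded curvature and zero injectivity radius (Massart & Absil, 2020). Step (3) averages the neighbors' factors after Procrustes alignment.

**Proposition 6.1.** *This space has width at least $1/\sqrt2$ at all scales. Hence, under Assumption 5.2, every configuration satisfies*

$$P(\boldsymbol w^+)\le\Big(1-\frac\alpha{32KR}\Big)P(\boldsymbol w).$$

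*Proof.* Appendix C.1. □

Theorem 5.13 applies here from arbitrary initial factors. An admissible loss for quadratic measurements $y\approx a^\top XX^\top a$, with $\|a\|\le1$ and bounded $y\ge0$, is

$$Q(X;a,y)=\varrho\Big(\sqrt{1+\|X^\top a\|^2}-\sqrt{1+y}\Big),\qquad\varrho(s)=\sqrt{1+s^2}.$$

### 6.2. Models with interchangeable components

Let $\mathcal M=\mathcal N^M$, where $\mathcal N$ is a Hadamard manifold, and let $\mathcal H$ permute the factors. Step (3) matches components by an optimal assignment and then averages them.

**Proposition 6.2.** *This space has width at least $1/(2M)$ at all scales. If $\mathcal N$ is Euclidean, then under Assumption 5.2 every configuration satisfies*

$$P(\boldsymbol w^+)\le\Big(1-\frac\alpha{64M^2KR}\Big)P(\boldsymbol w).$$

*Proof.* Appendix C.2. □

For Euclidean components and losses that satisfy Assumption 5.3, decentralized matched averaging thus has a linear speedup from arbitrary initial models. An example is the two-layer network loss $\varrho(M^{-1/2}\sum_j\tanh\langle w_j,a\rangle-y)$ with bounded data.

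For Gaussian mixtures, take $\mathcal N$ to be the positive definite matrices with the affine-invariant metric, times a line for the logit of the weight. Theorem 5.7 gives local contraction modulo label switching, with constants independent of the data dimension. Corollary 5.8 applies if the gradients are clipped. The Gaussian log-likelihood does not satisfy Assumption 5.3, so Theorem 5.13 does not cover it.

## 7. Exactly solvable instances

The first instance shows that the dependence on the width is necessary.

**Proposition 7.1.** *Take three agents with all $c_{k\ell}=1/3$, and let $0<\alpha\le1/3$. For $m\ge4$, let $\mathcal H$ be the group of rotations of $\mathcal M=\mathbb C$ by multiples of $2\pi/m$.*

*(a) The width is at least $2/m$ at all scales. There are configurations for which every combination step multiplies $\sqrt P>0$ by at least $1-3\alpha/(2m^2)$. Such configurations also exist for $M=m$ unlabeled points in the plane.*

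*(b) Let all agents have the noiseless cost $J(z)=1/(1+|z|^2)$. For every $\mu\le\alpha/6$, there is an $m$ such that, from initial configurations with arbitrarily small $P$, the iterates converge to points where $\|\nabla J\|>1/5$.*

*Proof.* Appendix C.3. □

By (a), the orders $\omega^2$ in Theorem 5.7 and $M^{-2}$ in Proposition 6.2 are sharp. By (b), the constants of Theorem 5.13 cannot be independent of $\omega$.

The slowdown is caused by cycles. On a tree, induction from the leaves gives $c_{ab}\|e_{ab}\|\le\sum_k\|f_k\|$, and hence $P\le KR\|\boldsymbol f\|^2$ with no width assumption. By (5), deleting one link of the triangle makes the contraction rate independent of $m$.

The second instance shows that smoothness of the *sample* losses is needed.

**Proposition 7.2.** *Bound (12) can fail if the sample gradients are replaced by arbitrary bounded unbiased gradient estimates that are independent across agents.*

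*Proof.* Appendix C.4. □

## 8. Conclusions

Riemannian diffusion adaptation does not need convexity of the squared distance or unique geodesics. For symmetric weights, a lower curvature bound and positive width give exponential agreement near consensus, and from any configuration in the nonnegatively curved case with width at all scales. For independent data and losses with bounded derivatives, they also give the centralized stationarity bound to leading order. On closed manifolds of fixed dimension, with bounded diameter and curvature bounded below, volume decides whether contraction is uniform. Appendix D lists the limitations.

## References

Altschuler, J., Chewi, S., Gerber, P., and Stromme, A. Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent. *NeurIPS*, 2021.

Bishop, A. N. and Doucet, A. Network consensus in the Wasserstein metric space of probability measures. *SIAM J. Control Optim.*, 2021.

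Cai, Z., Sahinoglu, E., and Shahrampour, S. Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds. arXiv:2609.13646, 2026.

Charisopoulos, V., Benson, A. R., and Damle, A. Communication-efficient distributed eigenspace estimation. *SIAM J. Math. Data Sci.*, 2021.

Cheeger, J. Finiteness theorems for Riemannian manifolds. *Amer. J. Math.*, 1970.

Cheeger, J. and Colding, T. H. Lower bounds on Ricci curvature and the almost rigidity of warped products. *Ann. of Math.*, 1996.

Chen, H. and Sun, Q. Decentralized online Riemannian optimization with dynamic environments. arXiv:2410.05128, 2024.

Chen, J. and Sayed, A. H. On the learning behavior of adaptive networks, Parts I and II. *IEEE Trans. Inf. Theory*, 2015.

Greene, R. E. and Petersen, P. Little topology, big volume. *Duke Math. J.*, 1992.

Gromov, M. Filling Riemannian manifolds. *J. Differential Geom.*, 1983.

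Grove, K. and Petersen, P. Bounding homotopy types by geometry. *Ann. of Math.*, 1988.

*Hybrid Riemannian gradient tracking for decentralized geodesically convex optimization.* arXiv:2612.38385.

Kushner, H. J. and Yin, G. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.

Lian, X., Zhang, C., Zhang, H., Hsieh, C.-J., Zhang, W., and Liu, J. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

Massart, E. and Absil, P.-A. Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. *SIAM J. Matrix Anal. Appl.*, 2020.

Nguyen, D. T. and Uribe, C. A. Intrinsic decentralized stochastic Riemannian optimization on manifolds with bounded sectional curvature. arXiv:2603.17096, 2026.

*On the finite-time analysis of intrinsic decentralized Riemannian optimization.* arXiv:2612.47449.

Sahinoglu, E. and Shahrampour, S. Decentralized online Riemannian optimization beyond Hadamard manifolds. arXiv:2509.07779, 2025.

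Sarlette, A. and Sepulchre, R. Consensus optimization on manifolds. *SIAM J. Control Optim.*, 2009.

Sayed, A. H. Adaptation, learning, and optimization over networks. *Found. Trends Mach. Learn.*, 2014.

Singh, S. P. and Jaggi, M. Model fusion via optimal transport. *NeurIPS*, 2020.

Tron, R., Afsari, B., and Vidal, R. Riemannian consensus for manifolds with bounded curvature. arXiv:1202.0030, 2012.

Wang, H., Yurochkin, M., Sun, Y., Papailiopoulos, D., and Khazaeni, Y. Federated learning with matched averaging. *ICLR*, 2020.

Wang, X., Borsoi, R., Richard, C., and Sayed, A. H. Riemannian diffusion adaptation for distributed optimization on manifolds. *ICML*, 2025a.

Wang, X., Borsoi, R., Richard, C., and Sayed, A. H. Distributed Riemannian optimization in geodesically non-convex environments. arXiv:2512.04915, 2025b.

## A. Proofs of the lemmas

### A.1. Lemma 5.4

Put $q(s)=d_{\mathcal M}^2(x_s,y_s)\le\rho^2$. Fix $s$, and let $\gamma:[0,1]\to\mathcal M$ be the chosen shortest geodesic from $x_s$ to $y_s$. Let $W$ be the field along $\gamma$ that interpolates linearly, in a parallel frame, between $\dot x_s$ and $\dot y_s$.

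The curve $\exp_\gamma(\epsilon W)$ joins $x_{s+\epsilon}$ to $y_{s+\epsilon}$. Its energy $E(\epsilon)$ is therefore at least $q(s+\epsilon)$, with equality at $\epsilon=0$. The second variation formula gives

$$E''(0)\le2\int_0^1\big(\|W'\|^2+\kappa q(s)\|W\|^2\big)\le2\|\dot x_s-\Gamma_s\dot y_s\|^2+\kappa\rho^2\big(\|u\|^2+\|u'\|^2\big).$$

Let $Z$ be the sum of the last two terms of (4). At every point, the continuous function $q$ has a smooth upper support with second derivative at most $2Z$. Hence $q(s)-Zs^2$ is concave.

The first variation along the given segment bounds the right derivative of $q$ at $0$ by $-2\langle e,u\rangle-2\langle e',u'\rangle$. Since $q(0)=d^2(x,y)$ and $d^2(x_1,y_1)\le q(1)$, we obtain (4). □

### A.2. Lemma 5.5

Let $s_{k\ell}\ge0$ be the slack in (8). By symmetry of $C$, the terms $y_k-y_\ell$ cancel in the weighted sum of the slacks. Thus $\sum_{k,\ell}c_{k\ell}s_{k\ell}\le S$.

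For each $k$, (8) gives

$$\sum_\ell c_{k\ell}(y_\ell-y_k)\le\Big\|\sum_\ell c_{k\ell}v_{k\ell}\Big\|+\sum_\ell c_{k\ell}\varepsilon_{k\ell}.$$

Sum this over the set $\{k:y_k\le\min(y_a,y_b)\}$. On the left, terms with both indices in the set cancel, and all other terms are nonnegative. Therefore $c_{ab}|y_a-y_b|\le S$.

Finally,

$$c_{ab}\langle n_a,v_{ab}\rangle=c_{ab}(y_b-y_a)+c_{ab}s_{ab}-c_{ab}\varepsilon_{ab},$$

and both $c_{ab}s_{ab}$ and $c_{ab}\varepsilon_{ab}$ lie in $[0,S]$. □

### A.3. Lemma 5.6

Fix $x$. Let $\beta$ be the normalized measure of the set of unit directions at $x$ that are minimizing up to length $r$. Every point at distance at least $r$ from $x$ is reached through such a direction. Bishop's comparison in polar coordinates gives

$$\operatorname{vol}B(x,s)\le\mathsf v(r)+\beta\,\mathsf v(s).$$

Hence $\beta\ge v_0/(2\mathsf v(D))$ in case (a), and $\beta\ge\theta$ in case (b).

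For a unit vector $v$, the band $\{\xi:|\langle\xi,v\rangle|<\omega\}$ has normalized measure less than $\omega\sqrt n$. Indeed, for $n\ge3$ the density of $\langle\xi,v\rangle$ is at most $\sqrt{n/(2\pi)}$. For $n=2$ the measure is $\frac2\pi\arcsin\omega$, and for $n=1$ it is zero. With the stated values of $\omega$, some minimizing direction therefore lies outside the band. □

### A.4. Lemma 5.10

We use three facts about small potentials $a,b$.

- If $e$ is the initial vector of a segment from $x$ to $y$ of length $O(\mu)$, then invariance and Taylor's formula give $a(y)-a(x)=\langle\nabla a(x),e\rangle+O(\mu^3)$.
- Along any curve of length $O(\mu)$, the field $\nabla a$ is parallel up to $O(\mu^2)$.
- The function $\langle\nabla a,\nabla b\rangle$ is invariant and has Lipschitz constant $O(\mu^2)$.

By the third fact, $[\boldsymbol a,\boldsymbol b]\triangleq\sum_k\langle\nabla a_k,\nabla b_k\rangle$ changes by $O(\mu^3)$ when its evaluation points move by $O(\mu)$. We therefore omit these points.

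Expanding the square in $\mathcal E$ and using the first fact gives

$$\mathcal E(\boldsymbol w,\boldsymbol\chi)=P(\boldsymbol w)-2\sum_k(\mathcal L\boldsymbol\chi)_k(w_k)+[\boldsymbol\chi,\mathcal L\boldsymbol\chi]+O(\mu^3). \tag{14}$$

The three explicit terms do not depend on the choice of segments. We track each of them, writing $u_k=\nabla a_k(w_k)+v_k$.

*First term.* Apply Lemma 5.4 to a link $\{k,\ell\}$. By the second fact,

$$\dot x_s-\Gamma_s\dot y_s=\nabla(a_k-a_\ell)(x_s)+\hat v_k-\hat v_\ell+O(\mu^2).$$

Here $\hat v_k$ and $\hat v_\ell$ are parallel transports of $v_k$ and $dh\,v_\ell$ along curves of length $O(\mu)$. Square this identity, and transport each cross term back to $w_k$ or $w_\ell$. Uniformly in $s$, the result is at most

$$\|\nabla(a_k-a_\ell)\|^2+2\langle\nabla(a_k-a_\ell)(w_k),v_k\rangle+2\langle\nabla(a_\ell-a_k)(w_\ell),v_\ell\rangle+2\|v_k\|^2+2\|v_\ell\|^2+O(\mu^3).$$

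The curvature term in (4) is $O(\mu^4)$. Summing over links gives

$$P(\boldsymbol w')-P(\boldsymbol w)\le-2\langle\boldsymbol f,\boldsymbol u\rangle+[\boldsymbol a,\mathcal L\boldsymbol a]+2\langle\nabla\mathcal L\boldsymbol a,\boldsymbol v\rangle+2\|\boldsymbol v\|^2+O(\mu^3).$$

*Second term.* Symmetry of $C$ and the first fact give

$$\sum_k(\mathcal L\boldsymbol a)_k(w_k)=\sum_{k,\ell}c_{k\ell}\big(a_k(w_k)-a_k(w_\ell)\big)=-\langle\boldsymbol f,\nabla\boldsymbol a\rangle+O(\mu^3).$$

So the second term of (14) changes by

$$2\langle\boldsymbol f,\nabla\boldsymbol a\rangle-2[\boldsymbol a,\mathcal L\boldsymbol\chi+\mathcal L\boldsymbol a]-2\langle\nabla\mathcal L\boldsymbol\chi+\nabla\mathcal L\boldsymbol a,\boldsymbol v\rangle+O(\mu^3).$$

*Third term.* It changes by $2[\boldsymbol a,\mathcal L\boldsymbol\chi]+[\boldsymbol a,\mathcal L\boldsymbol a]+O(\mu^3)$.

The three contributions add up to $-2\langle\boldsymbol f+\nabla\mathcal L\boldsymbol\chi,\boldsymbol v\rangle+2\|\boldsymbol v\|^2+O(\mu^3)$. □

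### A.5. Lemma 5.11

Fix an oriented link $(a,b)$ with $\tilde e_{ab}\ne0$. This vector is horizontal. Apply Definition 3.1 to it at the scale $\lambda=\sqrt\mu\le r$, and put $z=\exp_{w_a}(\lambda\xi)$.

Let $y_k=d(w_k,z)=\lambda+O(\mu)$. Let $-n_k$ be the unit direction of a segment from $w_k$ to $z$, with $n_a=-\xi$. By (6),

$$y_\ell\le y_k+\langle n_k,e_{k\ell}\rangle+O(\mu^{3/2}). \tag{15}$$

For each $j$, Taylor's formula along the segment to $z$ gives

$$\chi_j(z)=\chi_j(w_k)-y_k\langle n_k,\nabla\chi_j(w_k)\rangle+O(\mu\lambda^2).$$

Replacing $\chi_j(w_k)$ by $\chi_j(w_a)$, and $y_k$ by $\lambda$, costs $O(\mu^2)$. Dividing by $\lambda$, we find

$$\langle n_k,\nabla\chi_j(w_k)\rangle=\beta_j+O(\mu^{3/2}),\qquad\beta_j\triangleq\frac{\chi_j(w_a)-\chi_j(z)}\lambda,$$

where $\beta_j$ does not depend on $k$. Hence (15) becomes

$$y_\ell-\beta_\ell\le y_k-\beta_k+\langle n_k,\tilde e_{k\ell}\rangle+O(\mu^{3/2}).$$

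Lemma 5.5 and the choice of $\xi$ give

$$\omega\,c_{ab}\|\tilde e_{ab}\|\le2\sqrt K\|\tilde{\boldsymbol f}\|+O(\mu^{3/2}).$$

Square this, divide by $2\omega^2c_{ab}$, and sum over oriented links. This yields $\mathcal E\le8KR\,\omega^{-2}\|\tilde{\boldsymbol f}\|^2+O(\mu^3)$. □

## B. Proofs of the theorems

### B.1. Theorem 5.7

If $r=\infty$, replace it by a finite scale so large that $P(\boldsymbol w)\le p_*$. By connectedness and the Cauchy–Schwarz inequality, all pairwise distances are at most $\sqrt{RP}\le r/16$.

Fix a link $\{a,b\}$ with $e_{ab}\ne0$. Apply Definition 3.1 to $e_{ab}$, and put $z=\exp_{w_a}(r\xi)$. Then

$$y_k=d(w_k,z)\in[15r/16,\,17r/16].$$

Let $-n_k$ be the unit direction of a segment from $w_k$ to $z$, with $n_a=-\xi$. Since $\kappa(18r/16)^2\le2$, inequality (6) applies. It gives (8) with $v_{k\ell}=e_{k\ell}$ and $\varepsilon_{k\ell}=2\|e_{k\ell}\|^2/r$. By Lemma 5.5,

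$$\omega\,c_{ab}\,d(w_a,w_b)\le2\big(\sqrt K\|\boldsymbol f\|+4P/r\big).$$

Square this, divide by $c_{ab}$, and sum over links:

$$\sqrt P\le\frac{2\sqrt{KR}}\omega\|\boldsymbol f\|+\frac{8\sqrt R}{\omega r}P.$$

Since $P\le p_*$, the last term is at most $\sqrt P/2$. Thus $\|\boldsymbol f\|^2\ge\tau P$.

Finally, $\|f_k\|\le r/16$, so (5) applies with $\boldsymbol u=\alpha\boldsymbol f$. It gives

$$P(\boldsymbol w^+)\le P-(2\alpha-3\alpha^2)\|\boldsymbol f\|^2\le(1-\alpha\tau)P.\qquad\square$$

### B.2. Theorem 5.9

Lemma 5.6(a) and Theorem 5.7 show that (i) implies (ii).

For the converse, we use the following result (Gromov, 1983; Greene & Petersen, 1992). *Suppose that, in a closed Riemannian $n$-manifold, every ball of radius $\epsilon\le\epsilon_0$ is contractible inside the concentric ball of radius $\Lambda\epsilon$. Then the volume is at least a positive constant that depends only on $n$, $\Lambda$ and $\epsilon_0$.*

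Assume (ii). For $x\ne y$, let $\Sigma(x,y)\subset T_x\mathcal M\oplus T_y\mathcal M$ be the compact set of pairs $(e,e')/d(x,y)$ over all segments from $x$ to $y$.

*Step 1.* We claim that there is $\eta>0$ such that, throughout $\mathfrak F$, the convex hull of $\Sigma(x,y)$ has distance greater than $\eta$ from the origin whenever $0<d(x,y)<\eta$.

Suppose not. By Carathéodory's theorem, there is a sequence of pairs $(x,y)$ with $d=d(x,y)\to0$, together with convex combinations of $2n+1$ elements of $\Sigma(x,y)$ whose norms tend to zero. Along a subsequence, the weights converge to numbers $\lambda_j$. Discard the indices with $\lambda_j=0$.

Build one fixed network with two hubs and one further agent for each remaining $j$. Link agent $j$ to each hub with weight $\lambda_j/2$, and complete $C$ on the diagonal. Place the hubs at $x$ and $y$, and place agent $j$ at the midpoint of the $j$-th segment.

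Each half of a segment is the unique segment between its endpoints. The forces at the midpoints therefore vanish, and the forces at the hubs are $o(d)$. On the other hand, $P=d^2/4$. By (7), $P(\boldsymbol w^+)/P(\boldsymbol w)\to1$, which contradicts (ii).

*Step 2.* At each point of $U=\{0<d<\eta\}\subset\mathcal M\times\mathcal M$, convex separation gives a unit vector whose inner product with every element of $\Sigma$ exceeds $\eta$. Limits of segments are segments, so a smooth extension of this vector keeps the property in a neighborhood. A partition of unity gives a smooth field on $U$, of norm at most one, with the same property.

By the first variation formula, $d$ decreases at rate at least $\eta$ along the flow of this field. The trajectory from $(x,y)$ thus converges to a point of the diagonal within time and length $d(x,y)/\eta$. Stop it there, and keep the points of the diagonal fixed. The stopped flow is continuous, because a trajectory has remaining length at most $\delta/\eta$ once $d\le\delta$.

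Follow the second component of the trajectory forward, and then the first component backward. This gives a path from $y$ to $x$ that depends continuously on $y$. For $\epsilon<\eta$, these paths contract $B(x,\epsilon)$ inside $B(x,(1+1/\eta)\epsilon)$. The quoted result gives (i). □

### B.3. Theorem 5.12

For small $\mu$, Corollary 5.8 applies. So $\boldsymbol w_t$ and $\boldsymbol\phi_{t+1}$ are tight for all $t\ge t_1$.

The tuples in (11) sum to zero. On zero-sum vectors, $I-\alpha\mathcal L$ has norm less than one. Each $\psi_{k,t}$ and $\chi_{k,t}$ is therefore a linear combination of sample losses whose coefficients have absolute sum $O(\mu)$, uniformly in $t$. These functions are small potentials.

For the adaptation step, apply Lemma 5.10 with $a_k=-\mu Q_{k,t}$ and $\boldsymbol v=0$. Adding the same function $\mu\bar Q_t$ to all potentials leaves $\mathcal E$ unchanged. Hence

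$$\mathcal E(\boldsymbol\phi_t,\boldsymbol\chi_t)\le\mathcal E(\boldsymbol w_{t-1},\boldsymbol\psi_{t-1})+O(\mu^3).$$

For the combination step, take $\boldsymbol a=-\alpha\mathcal L\boldsymbol\chi_t$ and $\boldsymbol v=\alpha\tilde{\boldsymbol f}$, so that $\nabla\boldsymbol a+\boldsymbol v=\alpha\boldsymbol f$. Lemmas 5.10 and 5.11 give

$$\mathcal E(\boldsymbol w_t,\boldsymbol\psi_t)\le\mathcal E(\boldsymbol\phi_t,\boldsymbol\chi_t)-\alpha\|\tilde{\boldsymbol f}\|^2+O(\mu^3)\le(1-\alpha\tau)\,\mathcal E(\boldsymbol\phi_t,\boldsymbol\chi_t)+O(\mu^3).$$

The energy at time $t_1$ is $P(\boldsymbol w_{t_1})=O(\mu^2)$, and it is zero if $P(\boldsymbol w_0)=0$. It is therefore $O(\mu^3)$ after $O(\log(1/\mu))$ further steps, and from the start if $P(\boldsymbol w_0)=0$. □

### B.4. Theorem 5.13

For invariant functions $a,b$, put $B(a,b)=\nabla^2J[\nabla a,\nabla b]$. This is an invariant function. If $a$ and $b$ are small potentials, it has size $O(\mu^2)$ and Lipschitz constant $O(\mu^2)$. Define

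$$V(\boldsymbol w,\boldsymbol\psi)=\frac1K\sum_k\Big(J(w_k)-\tfrac12B(\psi_k,\psi_k)(w_1)\Big),\qquad V_t=V(\boldsymbol w_t,\boldsymbol\psi_t).$$

Fix $t>t_o$. Write $(\boldsymbol w,\boldsymbol\psi)$ for the state at time $t-1$, and write $\boldsymbol\phi,\boldsymbol\chi,Q_k,\bar Q$ for the quantities at time $t$.

All points in this iteration are within $O(\mu)$ of $w_1$. We may therefore evaluate every $B$ at $w_1$, at a cost of $O(\mu^3)$ in the increments of $V$. Put $g^2=\frac1K\sum_k\|\nabla J(w_k)\|^2$. At all these points, $\|\nabla J\|=g+O(\mu)$.

*Combination step.* Taylor's formula along the segments at $\boldsymbol\phi$ gives

$$J(\phi_\ell)-J(\phi_k)=\langle\nabla J(\phi_k),e_{k\ell}\rangle+\tfrac12\nabla^2J[e_{k\ell},e_{k\ell}]+O(\mu^3).$$

Multiply by $c_{k\ell}$ and sum. The left side cancels. Theorem 5.12 then gives

$$\sum_k\langle\nabla J(\phi_k),f_k\rangle=-\sum_kB\big(\chi_k,(\mathcal L\boldsymbol\chi)_k\big)+O(\mu^{5/2}).$$

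It also gives $f_k=-\nabla(\mathcal L\boldsymbol\chi)_k+O(\mu^{3/2})$. Expanding (3), we obtain

$$\sum_k\big(J(w_{k,t})-J(\phi_k)\big)=-\alpha\sum_kB\big(\chi_k,(\mathcal L\boldsymbol\chi)_k\big)+\frac{\alpha^2}2\sum_kB\big((\mathcal L\boldsymbol\chi)_k,(\mathcal L\boldsymbol\chi)_k\big)+O(\mu^{5/2}).$$

By (11), the explicit terms equal $\frac12\sum_k\big(B(\psi_{k,t},\psi_{k,t})-B(\chi_k,\chi_k)\big)$. Thus

$$V_t=V(\boldsymbol\phi,\boldsymbol\chi)+O(\mu^{5/2}). \tag{16}$$

*Adaptation step.* Expanding (2) gives

$$J(\phi_k)=J(w_k)-\mu\langle\nabla J,\nabla Q_k\rangle(w_k)+\tfrac{\mu^2}2B(Q_k,Q_k)+O(\mu^3).$$

Since $\sum_k\psi_k=0$,

$$\sum_kB(\chi_k,\chi_k)=\sum_k\Big(B(\psi_k,\psi_k)-2\mu B(\psi_k,Q_k)+\mu^2B(Q_k,Q_k)\Big)-K\mu^2B(\bar Q,\bar Q).$$

The terms $B(Q_k,Q_k)$, which carry the single-agent noise, cancel in $V$:

$$V(\boldsymbol\phi,\boldsymbol\chi)-V_{t-1}=-\frac\mu K\sum_k\Big(\langle\nabla J,\nabla Q_k\rangle(w_k)-B(\psi_k,Q_k)\Big)+\frac{\mu^2}2B(\bar Q,\bar Q)+O(\mu^3). \tag{17}$$

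Let $\mathcal F_{t-1}$ be generated by the data up to time $t-1$. Conditioning on it replaces $Q_k$ by $J_k$ in the sum. By independence across agents,

$$\mathbb E\big[B(\bar Q,\bar Q)\mid\mathcal F_{t-1}\big]\le L\big(\|\nabla J(w_1)\|^2+\sigma^2/K\big). \tag{18}$$

*The drift.* Put $b_k=\langle\nabla J,\nabla J_k\rangle$. Along a segment $\gamma$ for a link $\{j,\ell\}$, the derivative of $b_k$ is

$$\nabla^2J[\dot\gamma,\nabla J_k]+\nabla^2J_k[\dot\gamma,\nabla J].$$

The first term is $\nabla^2J(w_j)[e_{j\ell},\nabla J_k]+O(\mu^2)$. The second is $O(\mu g+\mu^2)$. By Theorem 5.12,

$$b_k(w_\ell)-b_k(w_j)=B(\psi_\ell-\psi_j,J_k)+O(\mu g+\mu^{3/2}).$$

The graph is connected, so $b_k(w_\ell)-B(\psi_\ell,J_k)$ is independent of $\ell$ up to an error of the same order. Compare its value at $\ell=k$ with its average over $\ell$, and then average over $k$. Since $\sum_\ell\psi_\ell=0$ and $\frac1K\sum_kb_k=\|\nabla J\|^2$, we get

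$$\frac1K\sum_k\big(b_k(w_k)-B(\psi_k,J_k)\big)=g^2+O(\mu g+\mu^{3/2}). \tag{19}$$

*Conclusion.* Combining (16)–(19) and using $g\le G$ gives

$$\mathbb E[V_t\mid\mathcal F_{t-1}]\le V_{t-1}-\mu g^2+\frac{L\mu^2\sigma^2}{2K}+O(\mu^2g+\mu^{5/2}).$$

By Young's inequality, $O(\mu^2g)\le\mu g^2/2+O(\mu^3)$. Therefore

$$\mathbb E[V_t\mid\mathcal F_{t-1}]\le V_{t-1}-\frac\mu2g^2+\frac{L\mu^2\sigma^2}{2K}+O(\mu^{5/2}). \tag{20}$$

Since $V_t=\frac1K\sum_kJ(w_{k,t})+O(\mu^2)$, summing (20) proves (12).

Under the additional hypothesis, $g^2\ge2\nu(V_{t-1}-J^*)-O(\mu^2)$. Taking $\mu_0\le1/L$, we obtain from (20)

$$\mathbb EV_t-J^*\le(1-\mu\nu)(\mathbb EV_{t-1}-J^*)+\frac{L\mu^2\sigma^2}{2K}+O(\mu^{5/2}).$$

Iterating this inequality proves (13). □

## C. Proofs for the examples

### C.1. Proposition 6.1

A matrix $V$ is horizontal at $X$ exactly when $X^\top V$ is symmetric. Let $\Pi$ be the orthogonal projector onto $\ker X$, and put $N=V\Pi$ and $U=V-N$. Then $X^\top N=V^\top X\Pi=0$, so $X^\top U$ is symmetric.

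With $X^\dagger$ the pseudoinverse, the matrix

$$S=UX^\dagger+(UX^\dagger)^\top-X^{\dagger\top}X^\top UX^\dagger$$

is symmetric and satisfies $SX=U$. Write $S=S_+-S_-$ with $S_\pm\succeq0$ and $S_+S_-=0$. Then

$$V=V_+-V_-,\qquad V_+=S_+X+N,\qquad V_-=S_-X.$$

These two matrices are orthogonal, because $S_+S_-=0$ and $X\Pi=0$. The larger one satisfies

$$\frac{|\langle V,V_\pm\rangle|}{\|V_\pm\|}=\|V_\pm\|\ge\frac{\|V\|}{\sqrt2}.$$

For every $s\ge0$, the matrix $X^\top(X+sV_\pm)=X^\top X+sX^\top S_\pm X$ is positive semidefinite. The identity is then an optimal Procrustes alignment, so $d(X,X+sV_\pm)=s\|V_\pm\|$. This proves the width bound, and Theorem 5.7 gives the rate. □

### C.2. Proposition 6.2

Let $v\ne0$ be tangent at $x=(x_1,\dots,x_M)$. Choose a component $i$ with $\|v_i\|\ge\|v\|/\sqrt M$. Let $\beta$ be a Busemann function on $\mathcal N$ with $\nabla\beta(x_i)=v_i/\|v_i\|$. It is 1-Lipschitz, and $\beta(\exp_y(s\nabla\beta(y)))=\beta(y)+s$ for all $y$ and $s$.

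Relabel the components so that $\beta(x_1)\ge\dots\ge\beta(x_M)$, with $i$ still denoting the chosen one. For $0\le m\le M$, set

$$\xi^m=\big(\nabla\beta(x_1),\dots,\nabla\beta(x_m),0,\dots,0\big).$$

For $s\ge0$ and $y=\exp_x(s\xi^m)$, the numbers $\beta(y_j)$ are still in decreasing order. For every permutation $\pi$, the Lipschitz bound and the rearrangement inequality give

$$\sum_jd_{\mathcal N}^2(x_j,y_{\pi(j)})\ge\sum_j\big(\beta(y_{\pi(j)})-\beta(x_j)\big)^2\ge ms^2.$$

So every nonzero $\xi^m$ is minimizing for all time.

Since $\langle v,\xi^i-\xi^{i-1}\rangle=\|v_i\|$, one of $\xi^i$ and $\xi^{i-1}$ has inner product with $v$ of absolute value at least $\|v\|/(2\sqrt M)$. Its norm is at most $\sqrt M$. This proves the width bound, and Theorem 5.7 gives the rate. □

### C.3. Proposition 7.1

(a) At $z\ne0$, every direction within angle $\pi/m$ of the outward radial direction is minimizing for all time. For any unit vector, one of the two extreme directions has inner product with it of absolute value at least $\sin(\pi/m)\ge2/m$. At $z=0$, all directions are minimizing.

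Put $\vartheta=2\pi/(3m)$ and $w_k=se^{ik\vartheta}$ for $k=0,1,2$, with $s>0$. For each agent, the unique nearest representatives of its neighbors are $e^{\pm i\vartheta}w_k$, that is, its rotations by $\pm\vartheta$. Hence

$$f_k=-\beta_mw_k,\qquad\beta_m=\tfrac23(1-\cos\vartheta)\le\frac3{2m^2}.$$

Each combination step multiplies $s$, and so $\sqrt P$, by $1-\alpha\beta_m$.

For unlabeled points, replace each $w_k$ by the regular $m$-gon $\mathcal Hw_k$. Matching each vertex to the nearest vertex of the other polygon is the unique optimal assignment, so the dynamics are the same.

(b) The cost is radial and satisfies Assumption 5.3 with absolute constants. The configuration keeps its form, and its radius evolves by

$$s\mapsto F(s)=(1-\alpha\beta_m)\,s\Big(1+\frac{2\mu}{(1+s^2)^2}\Big).$$

The numbers $a_m=\alpha\beta_m/(1-\alpha\beta_m)$ decrease to zero. They satisfy $a_4>\alpha/12\ge\mu/2$ and $a_{m-1}\le4a_m$ for $m\ge5$. Choose $m$ with $\mu/8\le a_m\le\mu/2$.

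The unique positive fixed point $s_*$ of $F$ satisfies $(1+s_*^2)^2=2\mu/a_m$, so $s_*\in[1,\sqrt3]$. The map $F$ is increasing, and $F(s)>s$ on $(0,s_*)$. The radius therefore converges to $s_*$ from every initial value in $(0,s_*)$. At the limit,

$$\|\nabla J\|=\frac{2s_*}{(1+s_*^2)^2}\ge\frac{\sqrt3}8>\frac15.\qquad\square$$

### C.4. Proposition 7.2

Let $\mathcal M=\mathbb R^T$, and let $\mathcal H$ flip the signs of coordinates. Split any $v$ at $x$ according to the signs of $v_ix_i$. The two parts are orthogonal, and each is, up to sign, minimizing for all time. So the width is at least $1/\sqrt2$ at all scales.

Give every agent the cost $J(w)=\sqrt{1+\|w\|^2}$ and the initial point $0$. Then $L=1$ and $\Delta=0$, and none of the quantities in (10) depends on $T$. At time $t$, let each agent add an independent, equiprobable $\pm\sigma$ to coordinate $t$ of its gradient.

That coordinate is zero before time $t$. After each adaptation step, all agents therefore lie in one orbit, and the combination step does nothing. Each agent satisfies

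$$\|w_t\|^2\ge(1-\mu)^2\|w_{t-1}\|^2+\mu^2\sigma^2.$$

As $T\to\infty$, the left side of (12) has lower limit at least $\mu\sigma^2/(2+\mu\sigma^2)$. For $K\ge3$ and small $\mu$, this exceeds $\mu\sigma^2/K+A\mu^{3/2}$. □

## D. Discussion on the limitations

- The dependence on the network is not optimized. The factor $KR$ has the order of the inverse spectral gap on rings with equal weights, but it is larger on well-connected graphs. The constants $A$ and $\mu_0$ depend on $C$, so the speedup is established for each fixed network as $\mu\to0$. We do not claim that the exponent $3/2$ is sharp.
- The analysis uses symmetric weights, exact exponential maps, exact segments and globally bounded derivatives of the losses. For non-convex costs, it guarantees stationarity and not global optimality.
- The singular spaces covered are quotients by compact groups of isometries. General Alexandrov spaces are not covered.
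- On a quotient of Euclidean space, one may ignore the symmetry and use the Euclidean algorithm. Doing so can destroy equivalent models, since the average of $X$ and $-X$ is zero. Our results show that the aligned algorithm, which avoids this, has the same leading-order guarantee.
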